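\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\cref}{c_{\mathrm{ref}}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sfc}{\mathsf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which $f$-Divergences Make PPO-Clip\\ Run in Polynomial Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}
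\maketitle

\begin{abstract}
Proximal Policy Optimization (PPO) is often run with an $f$-divergence penalty toward a reference policy, and many generators $f$ have been proposed. This paper determines how the choice affects the running time. We consider deterministic PPO-Clip with tabular softmax policies and a small total inner stepsize, which includes softmax policy gradient. For every generator satisfying a mild regularity condition, the worst-case number of iterations on problems of size $L$ is polynomially equivalent to $\min\{1/\tau_f(L),\,e^{e^L}\}$, where $\tau_f(L)$ solves $f'(x)=-L$ and is zero if there is no solution. Hence the algorithm runs in polynomial time if and only if $|f'(x)|\ge x^{-\alpha}$ near zero for some $\alpha>0$. With effective horizon $h$ and penalty weight $\lambda$, the complexity is polynomial for forward KL, $(h/\lambda)^{\Theta(1/\alpha)}$ for $\alpha$-divergences, $e^{\Theta(h/\lambda)}$ for reverse KL and Jensen--Shannon, and $\exp(|\cA|^{\Theta(h)})$ for $\chi^2$. The last order is also the worst case without regularization. The proofs use a block-stacking invariant of the sorted logits and a chain of states in which each link raises a delay to the power $|\cA|-2$.
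\end{abstract}

\section{Introduction}
Reinforcement learning (RL) methods for post-training language models commonly combine the clipped surrogate of Proximal Policy Optimization (PPO) \cite{schulman,shao} with a penalty for leaving a reference policy. The traditional penalty is the reverse Kullback--Leibler (KL) divergence. Forward KL, Jensen--Shannon (JS) and $\alpha$-divergences have been proposed to preserve diversity \cite{go,wang}, and the $\chi^2$-divergence to resist errors in the reward \cite{huangchi}. These proposals concern the quality of the regularized optimum. They leave open how long it takes to reach it.

Dai, Liu, Zhang and Wen \cite{dai} set up this optimization problem for a general $f$-divergence and proved smoothness and \L ojasiewicz inequalities for it. They obtained linear convergence of PPO-Clip for the two KL penalties. Both rates are exponentially small in the inverse penalty weight, and the reverse KL rate is also exponentially small in the number of actions. Their other three examples, the $\alpha$-, JS and $\chi^2$-divergences, were left without a convergence theorem. One would like to know which exponentials are real, and what property of $f$ is responsible for them.

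We show that the answer depends only on how fast $f'$ diverges at zero. The relevant quantity is the \emph{floor}
\begin{equation}\label{eq:floor}
\tau_f(\omega):=\inf\{x\in(0,1]:\ |f'(x)|\le\omega\},\qquad\text{where } f'(1)=0 .
\end{equation}
It is the likelihood ratio below which the slope of the penalty outweighs an action-value gap of $\omega$ times the penalty weight.

\textbf{Contributions.}
We work in the setting of \cite{dai}: a finite discounted Markov Decision Process (MDP), softmax policies, exact gradients, and an inverse-polynomial total inner stepsize. Our stepsize condition keeps the ratios inside the clipping window, and one inner step gives softmax policy gradient (PG). Let $h$ be the effective horizon and $\lambda$ the penalty weight.

\noindent(1) When the floor is positive, PPO-Clip converges linearly at a rate proportional to its fourth power, with all other factors polynomial (Theorem~\ref{thm:linear}). The power does not depend on the number of actions. Without a floor, and even for $\lambda=0$, it still converges globally within an explicit doubly exponential time (Theorem~\ref{thm:universal}).

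\noindent(2) One family of MDPs gives a lower bound for every $f$ (Theorem~\ref{thm:lower}). It uses a uniform reference policy and holds for any number of inner steps and any stepsize schedule with a given bound on the inner total.

\noindent(3) The bounds match up to polynomial equivalence for every admissible $f$ (Theorem~\ref{thm:main}). PPO-Clip is a polynomial-time method exactly when $f'$ has a power singularity at zero. The five divergences of \cite{dai} fall into polynomial, exponential and doubly exponential classes (Table~\ref{tab:f}). In particular, a penalty need not be infinite on the boundary of the simplex to be efficient.

\textbf{Related Work.}
Agarwal et al.\ \cite{agarwal} proved asymptotic global convergence of softmax PG, and a polynomial bound when a log-barrier averaged over states is added. Mei et al.\ \cite{mei} gave an $O(1/n)$ rate with a trajectory-dependent constant, and a linear rate under entropy regularization. Li et al.\ \cite{li} showed that unregularized softmax PG can need $|\cS|^{2^{\Omega(h)}}$ iterations, and asked how the choice of regularizer affects this behavior. Theorem~\ref{thm:main} answers that question for $f$-divergences. Our lower bound takes from \cite{li} the idea of a chain of states with superlinearly growing delays. The link is different, tolerates an arbitrary regularizer, and improves $2^{\Omega(h)}$ to $|\cA|^{\Omega(h)}$, which we show to be tight.

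Fast rates are also available if one changes the algorithm. Natural gradient and mirror descent methods converge linearly for broad classes of regularizers \cite{cen,zhan}. Labbi et al.\ \cite{labbi} obtain polynomial bounds for Tsallis divergences by replacing the softmax with a parameterization matched to the penalty. For exact gradients, Theorem~\ref{thm:linear} shows that the ordinary softmax already suffices.

For PPO-Clip, Huang et al.\ \cite{huangppo} treat a mirror descent variant, and finite-time analyses with sample reuse appear in \cite{doering,su}. Dai, Liu and Wen \cite{dai2} extend the forward KL result of \cite{dai} to stochastic updates and to generators with $f(0+)=\infty$. Their explicit constants can again be exponentially small. From \cite{dai} we take the observation that the penalty pushes up the logit of a rare action. Statewise monotonicity and conservation of the sum of the logits were used in \cite{agarwal}. The invariant we build from these facts is the balance condition of the classical block-stacking problem \cite{paterson}.

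\textbf{Notation.}
For $v\in\R^m$, we write $v_{[1]}\ge\dots\ge v_{[m]}$ for its sorted entries and $\|v\|_{\rm span}=v_{[1]}-v_{[m]}$. A superscript $+$ marks the value after one inner step. We abbreviate $\pi(\cdot|s)$ to $\pi(s)$. Logarithms are natural unless a base is shown.

\section{Preliminary}
Let $(\cS,\cA,\cP,r,\gamma)$ be a finite MDP with $m:=|\cA|\ge2$ and $h:=1/(1-\gamma)$. Policies are parameterized as $\pi_\theta(a|s)\propto\exp(\theta_{sa})$. Gradients are computed under an initial distribution $u$.

\begin{definition}[$f$-divergence]
For a convex $f:(0,\infty)\to\R$ with $f(1)=0$, set $D_f(p,q):=\sum_a q_af(p_a/q_a)$, where $f(0):=f(0+)$.
\end{definition}

Adding a multiple of $x-1$ to $f$ does not change $D_f$, so we normalize $f'(1)=0$. Given a reference policy $\piref$, the regularized value is
\[
\tilde V^\pi_\lambda(s):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda D_f(\pi(s_t),\piref(s_t))\big)\,\Big|\,s_0=s\Big].
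\]
By the regularized Bellman equation \cite{geist}, one policy $\pi^*$ maximizes it at all states. Its value is denoted by $V^*$.

\begin{algorithm}[hbt]
\caption{PPO-Clip with an $f$-divergence regularizer \cite{dai}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\pi_{\theta_{1,1}}=\piref$, stepsizes $\eta_{n,k}>0$
\FOR{$n=1,2,\dots$}
\FOR{$k=1,\dots,K$}
\STATE $\theta_{n,k+1}=\theta_{n,k}+\eta_{n,k}\nabla\mathcal L_n(\theta_{n,k})$
\ENDFOR
\STATE $\theta_{n+1,1}=\theta_{n,K+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To define the surrogate in Algorithm~\ref{alg}, write $\pi_{n,k}:=\pi_{\theta_{n,k}}$, $V_n:=\tilde V_\lambda^{\pi_{n,1}}$, and
\[
Q_n(s,a):=r(s,a)+\gamma\sum_{s'}\cP(s'|s,a)V_n(s'),\qquad
w_n(s):=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid u,\pi_{n,1}).
\]
Thus $u(s)\le w_n(s)\le h$. With the regularized advantage $\tilde A_n(s,a):=Q_n(s,a)-\ip{\pi_{n,1}(s)}{Q_n(s,\cdot)}$ and the ratio $r^n_\theta(s,a):=\pi_\theta(a|s)/\pi_{n,1}(a|s)$, the surrogate is
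\begin{align*}
\mathcal L_n(\theta):=\sum_sw_n(s)\Big[&\mathbb E_{a\sim\pi_{n,1}(s)}\min\big\{r^n_\theta\tilde A_n,\ \mathrm{clip}(r^n_\theta;1-\varepsilon_l,1+\varepsilon_h)\tilde A_n\big\}\\
&-\lambda D_f(\pi_\theta(s),\piref(s))\Big].
\end{align*}
Here $0<\varepsilon_l<1$ and $\varepsilon_h>0$. We set
\[
\varepsilon_0:=\min\{1,\log(1+\varepsilon_h),-\log(1-\varepsilon_l)\},\qquad S_n:=\sum_{k=1}^K\eta_{n,k},\qquad E_n:=\|V^*-V_n\|_\infty .
\]
The error $E_n$ is the largest value gap over all initial distributions.

\section{Properties of the $f$-divergence regularized iterates}
The next two assumptions hold throughout.

\begin{assumption}\label{as:mdp}
Rewards lie in $[0,1]$ and $\lambda\in[0,1]$. Both $c_u:=\min_su(s)$ and $\cref:=\min_{s,a}\piref(a|s)$ are positive.
\end{assumption}

\begin{assumption}[Admissible generator]\label{as:f}
The function $f$ is $C^2$ with $f''>0$, and $x|f'(x)|+x^2f''(x)+1/f''(x)$ is bounded on $(0,\infty)$ by a polynomial in $x$.
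\end{assumption}

These are the derivative and curvature conditions of \cite{dai}, with constants required to be polynomial in $1/\cref$. All generators in Table~\ref{tab:f} satisfy them. With $x$ ranging over $(0,1/\cref]$, define
\begin{gather*}
c_f:=\sup_x\max\{x|f'(x)|,\,x^2f''(x)\},\qquad c_m:=\min\{1,\inf_xf''(x)\},\qquad c_0:=\sup_{x\le1}x|f'(x)|,\\
B:=h+\lambda c_f,\qquad S_\star:=\frac{\varepsilon_0}{6Bh}.
\end{gather*}
The constant $c_0$ depends on $f$ alone.

\begin{table}[t]
\centering
\caption{Floors and worst-case iteration counts. Corollary~\ref{cor:table} gives the precise meaning of the last column.}\label{tab:f}
\begin{tabular}{lccc}
\toprule
$f$-divergence & $f'(x)$ & $\tau_f(\omega)$ & iterations\\
\midrule
forward KL & $1-1/x$ & $(1+\omega)^{-1}$ & $(h/\lambda)^{\Theta(1)}$\\
$\alpha$-divergence, $0<\alpha<1$ & $(1-x^{-\alpha})/\alpha$ & $(1+\alpha\omega)^{-1/\alpha}$ & $(h/\lambda)^{\Theta(1/\alpha)}$\\
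reverse KL & $\log x$ & $e^{-\omega}$ & $e^{\Theta(h/\lambda)}$\\
JS-divergence & $\log\frac{2x}{1+x}$ & $(2e^\omega-1)^{-1}$ & $e^{\Theta(h/\lambda)}$\\
$\chi^2$-divergence & $2(x-1)$ & $0$ for $\omega\ge2$ & $\exp(|\cA|^{\Theta(h)})$\\
\bottomrule
\end{tabular}
\end{table}

The analysis is carried out one state at a time. Fix $s$, put $q:=\piref(s)$, and define the concave function
\[
F_n(p):=\ip{p}{Q_n(s,\cdot)}-\lambda D_f(p,q).
\]
The Bellman equations of $\pi_{n,1}$ and $\pi^*$ give
\begin{equation}\label{eq:bellman}
F_n(\pi_{n,1}(s))=V_n(s),\qquad F_n(\pi^*(s))\ge V^*(s)-\gamma E_n .
\end{equation}
For the inner step $(n,k)$, let $\theta\in\R^m$ be the logits at $s$, and write
\begin{gather*}
p:=\pi_{n,k}(s),\qquad x_a:=p_a/q_a,\qquad \beta:=\eta_{n,k}w_n(s),\qquad G_a:=Q_n(s,a)-\lambda f'(x_a).
\end{gather*}

\begin{lemma}[Statewise ascent]\label{lem:ascent}
Suppose $6BS_nw_n(s)\le\varepsilon_0$ for all $n$ and $s$, as is the case when $S_n\le S_\star$. Then every inner step has the form
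\begin{equation}\label{eq:update}
\theta^+=\theta+\beta g,\qquad g_a:=p_aA_a,\qquad A_a:=G_a-\ip pG,
\end{equation}
with $\|g\|_1\le2B$ and $A_a\ge-2B$. Moreover,
\begin{equation}\label{eq:ascent}
0\le V_n(s)\le F_n(p)\le F_n(p^+)-\tfrac\beta2\|g\|_2^2,\qquad F_n(p^+)\le V_{n+1}(s)\le h .
\end{equation}
In particular, $\sum_{n,k}\beta\|g\|_2^2\le2h$ at every state. The stepsize condition is not needed at a state whose actions all have the same reward and transitions.
\end{lemma}
\begin{proof}
At a state with identical actions the gradient vanishes at $p=q$, so the policy never moves. Consider any other state. We have $V_1\ge0$, and $V_n\le h$ because $D_f\ge0$. Assume inductively that $V_n\ge0$, so that $0\le Q_n\le h$. Then $\sum_ap_a|G_a|\le B$, which gives $\|g\|_1\le2B$. Since $f'(x_a)\le c_f$, we also have $A_a\ge-2B$.

While the ratios lie strictly inside the clipping window, the contribution of $s$ to $\mathcal L_n$ is $w_n(s)F_n$ plus a constant, and differentiation gives \eqref{eq:update}. Such steps move $\theta$ by at most $2BS_nw_n(s)\le\varepsilon_0/3$ in $\ell_1$ over the whole inner loop. Hence $|\log r^n_\theta|\le\varepsilon_0/3$, and the window is never left.

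For $v\in\R^m$, the second derivative of $\theta\mapsto F_n(\pi_\theta(s))$ in direction $v$ equals
\[
\sum_a(v_a-\ip pv)^2\big(g_a-\lambda q_ax_a^2f''(x_a)\big).
\]
Its absolute value is at most $2\|v\|_2^2(2B+\lambda c_f)\le6B\|v\|_2^2$. As $\beta\le1/(6B)$, each step raises $F_n$ by at least $\beta\|g\|_2^2/2$. Thus $F_n(\pi_{n+1,1}(s))\ge V_n(s)$ at every state. Iterating the monotone Bellman operator of $\pi_{n+1,1}$ yields $V_{n+1}(s)\ge F_n(\pi_{n+1,1}(s))$. This proves \eqref{eq:ascent} and closes the induction. The last bound follows by telescoping.
\end{proof}

\subsection{Exponentiated logits}
Because $\sum_ag_a=0$, we may center the logits once and for all so that $\sum_a\theta_a=0$. The update becomes almost linear in the variables
\[
y_a:=e^{-\theta_a},\qquad Z:=\sum_a1/y_a,\qquad\text{which satisfy}\qquad \prod_ay_a=1,\quad p_a=\frac1{y_aZ},\quad Z\ge1 .
\]

\begin{lemma}\label{lem:y}
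A step \eqref{eq:update} with $\beta\|g\|_\infty\le1/3$ satisfies
\begin{equation}\label{eq:y}
y_a^+-y_a=-\vartheta_a\,\beta A_a/Z\qquad\text{for some }\vartheta_a\in[1/2,2].
\end{equation}
If $\max_ay_a\le Y$, then
\begin{equation}\label{eq:Z}
Z\le mY^{m-1},\qquad mp_a\ge Y^{-m}\quad\text{for all }a .
\end{equation}
If $S_n\le S_\star$ for all $n$, the outer iterate $\pi_{n,1}$ satisfies $\max_ay_a\le n+1/\cref$.
\end{lemma}
\begin{proof}
We have $y_a^+=y_ae^{-z}$ with $z=\beta p_aA_a$, and $(1-e^{-z})/z\in[1/2,2]$ for $0<|z|\le1/3$. This gives \eqref{eq:y}. The identity $1/y_a=\prod_{b\ne a}y_b$ gives \eqref{eq:Z}. Initially $y_a\le1/\cref$. By \eqref{eq:y} and $A_a\ge-2B$, one outer iteration adds at most $4B\sum_k\beta\le1$ to $y_a$.
\end{proof}

\subsection{A \L ojasiewicz property along the trajectory}
The usual \L ojasiewicz constant involves $\min_ap_a$ \cite{mei,dai}. The penalty stops the logit of a rare action from falling, but its probability can keep falling while other logits rise. This is why the lower bound on $\min_ap_a$ in \cite{dai} has an exponent proportional to $m$. We control the gaps between consecutive sorted logits instead. For $1\le j<m$, let
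\[
O_j(\theta):=\frac1j\sum_{i\le j}\theta_{[i]}-\theta_{[j+1]} .
\]
If the logits are read as positions of stacked blocks, a bound on $O_j$ says that the center of mass of the top $j$ blocks is supported by the next one.

\begin{lemma}[Stacking invariant]\label{lem:stack}
Let $\Lambda>0$, and let $\theta,\theta^+\in\R^m$ have the same sum, with $\|\theta^+-\theta\|_\infty\le1/2$. Suppose $\theta_a^+\ge\theta_a$ whenever $\theta_a\le\theta_{[1]}-\Lambda$. Then $O_j(\theta^+)\le\max\{O_j(\theta),\Lambda+2\}$ for every $j$.
\end{lemma}
\begin{proof}
If $\theta_{[j+1]}>\theta_{[1]}-\Lambda-1$, then $O_j(\theta)\le\Lambda+1$. Each order statistic moves by at most $1/2$, so $O_j(\theta^+)\le\Lambda+2$.

Otherwise, the set $J:=\{a:\theta_a\le\theta_{[1]}-\Lambda\}$ contains the $m-j$ lowest coordinates of $\theta$. After the step, these coordinates are at most $\theta_{[1]}-\Lambda-1/2$, and every coordinate outside $J$ exceeds that number. So $J$ also contains the $m-j$ lowest coordinates of $\theta^+$. No coordinate in $J$ decreases, and therefore $\theta^+_{[i]}\ge\theta_{[i]}$ for all $i>j$. Since the total sum is preserved, the sum of the top $j$ entries does not increase. Hence $O_j(\theta^+)\le O_j(\theta)$.
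\end{proof}

\begin{lemma}[\L ojasiewicz inequality]\label{lem:PL}
Let $\lambda>0$ and $S_n\le S_\star$ for all $n$. Suppose $\sigma:=\cref\,\tau_f(h/\lambda+c_0+1)$ is positive. Then every inner iterate satisfies, at every state,
\[
\|g\|_2^2\ge\mu\,\big(\max F_n-F_n(p)\big),\qquad \mu:=\frac{\lambda^2c_m\sigma^4}{60h}.
\]
\end{lemma}
\begin{proof}
We always have $\ip pG\le h+\lambda c_0$. If $p_a\le\sigma$, then $G_a\ge h+\lambda c_0+\lambda$ by \eqref{eq:floor}, and so
\begin{equation}\label{eq:repel}
g_a\ge\lambda p_a>0 .
\end{equation}
Thus Lemma~\ref{lem:stack} applies to every step with $\Lambda=\log(1/\sigma)$. Initially $O_j\le\log(1/\cref)\le\Lambda$, so $O_j\le\Lambda+2$ forever. Since $\theta_{[j]}-\theta_{[j+1]}\le O_j$, we obtain $p_{[j+1]}\ge e^{-2}\sigma p_{[j]}$.

Suppose some probability is at most $\sigma$, and let $p_a$ be the largest such probability. Because $p_{[1]}\ge1/m>\sigma$, it has a predecessor in the sorted order, and that predecessor exceeds $\sigma$. Hence $p_a\ge e^{-2}\sigma^2$, and \eqref{eq:repel} gives $\|g\|_2^2\ge\lambda^2\sigma^4/60$. This suffices, since $\max F_n-F_n(p)\le h$ by \eqref{eq:ascent}.

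If all probabilities exceed $\sigma$, then $\|g\|_2\ge\sigma\|A\|_2$. As $F_n$ is $\lambda c_m$-strongly concave, $\max F_n-F_n(p)\le\|A\|_2^2/(2\lambda c_m)$. The claim follows from $2\lambda c_m\sigma^2\ge\mu$.
\end{proof}

\section{Theoretical guarantees of PPO-Clip for general $f$}
We give two upper bounds, then the lower bound, and then compare them.

\subsection{Upper bounds}

\begin{theorem}[Linear convergence at the rate of the floor]\label{thm:linear}
Let $\lambda>0$ and $S_n=S\le S_\star$, and suppose $\tau:=\tau_f(h/\lambda+c_0+1)>0$. Then, for every $n\ge1$,
\[
E_n\le h\exp\Big(-\frac{Sc_uc_m\lambda^2\cref^4}{240h^2}\,\tau^4\,(n-1)\Big).
\]
\end{theorem}
\begin{proof}
Fix $s$. By Lemmas~\ref{lem:ascent} and~\ref{lem:PL}, each inner step multiplies $\max F_n-F_n(p)$ by at most $1-\beta\mu/2$. Since $\sum_k\beta\ge Sc_u$, the inner loop multiplies it by at most $e^{-Sc_u\mu/2}\le1-\zeta$, where $\zeta:=Sc_u\mu/4$. With \eqref{eq:bellman},
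\[
V_{n+1}(s)\ge(1-\zeta)V_n(s)+\zeta\max F_n\ge(1-\zeta)V_n(s)+\zeta\big(V^*(s)-\gamma E_n\big).
\]
Hence $E_{n+1}\le(1-\zeta/h)E_n$, and $E_1\le h$.
\end{proof}

For forward KL this rate is polynomial in all parameters. For reverse KL it removes the number of actions from the exponent in \cite{dai}. The next theorem needs no floor. Its idea is that a persistent advantage limits how far any logit can fall.

\begin{theorem}[Global convergence for every generator]\label{thm:universal}
Let $\lambda\in[0,1]$, $S_n=S\le S_\star$ and $\epsilon\in(0,h]$. Then $E_n\le\epsilon$ whenever
\[
n\ge P_0^{(2m)^J},\qquad\text{where}\quad P_0:=\frac{72Bh}{Sc_u\cref\,\epsilon},\quad J:=\lceil2h\log(h/\epsilon)\rceil .
\]
\end{theorem}
\begin{proof}
Put $\xi:=\epsilon/(2h)$. Fix $n_0$ with $E_{n_0}>\epsilon$, and set $Y:=n_0+1/\cref$. Suppose a state $s$ and an integer $\Delta\ge1$ satisfy
\begin{equation}\label{eq:stuck}
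V_{n_0+\Delta}(s)<V^*(s)-\gamma E_{n_0}-\xi .
\end{equation}
Consider the inner steps with $n_0\le n<n_0+\Delta$. By concavity, \eqref{eq:bellman} and \eqref{eq:ascent}, each of them has $\ip{\pi^*(s)}A\ge F_n(\pi^*(s))-F_n(p)\ge\xi$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, the potential $\Psi:=\ip{\pi^*(s)}y$ therefore obeys
\[
\Psi^+\le\big(1+\beta^2\|g\|_2^2\big)\Psi-\xi\beta/Z .
\]
By Lemma~\ref{lem:ascent}, $\sum\beta^2\|g\|_2^2\le2h/(6B)\le1/3$, so the product of the factors $1+\beta^2\|g\|_2^2$ is at most $2$. The potential is positive, and it starts at most at $Y$ by Lemma~\ref{lem:y}. It follows that $\sum\beta/Z\le2Y/\xi$.

Now \eqref{eq:y} and $A_a\ge-2B$ give $y_a\le Y+8BY/\xi\le9BY/\xi$ throughout these steps. By \eqref{eq:Z},
\[
\Delta Sc_u\le\sum\beta\le\max Z\cdot\sum\beta/Z\le m(9BY/\xi)^m .
\]
Let $\Delta$ be the smallest integer violating this bound. Then \eqref{eq:stuck} fails at every state, so
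\[
E_{n_0+\Delta}\le\gamma E_{n_0}+\xi\le\Big(1-\frac1{2h}\Big)E_{n_0},\qquad Y+\Delta\le(P_0Y)^m .
\]
Start from $n_0=1$, where $Y\le P_0$, and repeat. After $j$ phases, $\log Y\le(2m)^j\log P_0$. At most $J$ phases bring the error down to $\epsilon$, and $E_n$ is nonincreasing.
\end{proof}

\subsection{Lower bound}
The building block is a state with two special actions $\sa,\sfb$ and $\kappa:=m-2$ identical copies of an action $\sfc$. We write $p_\sfc$ for the probability of one copy. At first $\sfc$ is best, and both special actions become rare. At time $t_1$, the action $\sfb$ becomes best and later overtakes $\sfc$. As the $\kappa$ copies fall, conservation of the sum lifts the logit of $\sfb$ far above that of $\sa$. When $\sa$ finally becomes best, it cannot recover until about time $t_1^\kappa$.

We first analyze \eqref{eq:update} for an arbitrary sequence of vectors $G$.

\begin{lemma}[Elementary estimates]\label{lem:elem}
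Consider steps \eqref{eq:update} with $m\ge5$, $\beta\le1/6$ and $\|G\|_{\rm span}\le1$. Let $\delta,\xi>0$.
\begin{enumerate}
\item[(a)] If $p_j=\max_lp_l$, $A_j\ge0$ and $G_j\ge G_l+\delta$, then $p_j/p_l$ increases by at least $\beta\delta/m$.
\item[(b)] Suppose $A_j\ge\xi$ during a run of consecutive steps starting from $y^0$. Then $\sum\beta/Z\le2y_j^0/\xi$ over the run, and every iterate it produces has $y_j\le y_j^0$ and $y_l\le y_l^0+4y_j^0/\xi$ for all $l$.
\item[(c)] In the state described above, if $p_\sa\le\min\{p_\sfb,p_\sfc\}$, then each of $p_\sfb/p_\sfc$ and $p_\sfc/p_\sfb$ increases by at most $2m\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $|A_l|\le1$. For (a), the logarithm of the ratio increases by $\beta(p_jA_j-p_lA_l)\ge\beta p_l(A_j-A_l)\ge\beta\delta p_l$. So the ratio increases by at least $\beta\delta p_j\ge\beta\delta/m$. Part (b) follows by summing \eqref{eq:y} and using $y_j>0$.

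For (c), we have $A_\sfb\le p_\sa+\kappa p_\sfc\le(m-1)p_\sfc$ and $A_\sfc\le p_\sa+p_\sfb\le2p_\sfb$. The logarithms of the two ratios thus increase by at most $m\beta p_\sfc$ and $3\beta p_\sfb$, respectively. Both numbers are at most $1$, and $e^z-1\le2z$ on $[0,1]$.
\end{proof}

In the next lemma, each step has a duration $\Delta t\in(0,1/6]$, and the durations have infinite sum. A \emph{time} means the starting time of a step. The first step starts at time $0$.

\begin{lemma}[Amplification of a delay]\label{lem:delay}
There is an absolute constant $C\ge6$ with the following property. Let $\kappa=m-2\ge3$, $\delta\in(0,1)$ and $P\ge\max\{m,1/\delta\}$. Run \eqref{eq:update} from $\theta=0$ with $\beta\in[\Delta t/P,\Delta t]$, where $\|G\|_{\rm span}\le1$ and $G$ is constant on the copies of $\sfc$. Suppose the times $1\le t_1\le t_1'\le t_2\le t_2'$ satisfy
\begin{equation}\label{eq:signals}
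\begin{gathered}
G_\sa+\delta\le\min\{G_\sfb,G_\sfc\}\quad(t<t_2),\\
G_\sfb+\delta\le G_\sfc\quad(t<t_1),\qquad G_\sfb\ge G_\sfc+\delta\quad(t\ge t_1').
\end{gathered}
\end{equation}
Define
\[
\underline t:=(t_1/P^C)^\kappa,\qquad \bar t:=P^{C\kappa}\big(t_1^\kappa+(t_1'-t_1)^{\kappa+1}\big),
\]
and assume $P^Ct_1'\le t_2$ and $t_2'\le\underline t$. Let $t^\dagger$ be the first time $t\ge t_2'$ with $A_\sa<\delta$. Then:
\begin{enumerate}
\item[(a)] $p_\sa\le\delta$ at all times in $[t_2,\underline t]$.
\item[(b)] $t^\dagger\le\bar t$, and $\min_lmp_l\ge1/\bar t$ at all times $t\le\max\{\underline t,t^\dagger\}$.
\item[(c)] If $p_\sa\ge\delta$ at a time $t\in[t_2',t^\dagger]$, then $t^\dagger\le t+P^{C\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X\lesssim X'$ if $X\le P^{C'}X'$ for an absolute constant $C'$ that does not depend on $C$. We choose $C$ last. Throughout, $y_\sa y_\sfb y_\sfc^\kappa=1$.

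Before time $t_2$ we have $A_\sa\le0$, so $y_\sa$ is nondecreasing on $[0,t_2]$. The action $\sa$ is also a least likely one on this interval. Indeed, if $d:=\theta_l-\theta_\sa\ge0$, then $p_l-p_\sa\le d$, and so
\[
d^+\ge d+\beta(p_l-p_\sa)A_\sa\ge(1-\beta)d\ge0 .
\]

\emph{Step 1: $\sa$ and $\sfb$ fall.}
For $t\le t_1$, Lemma~\ref{lem:elem}(a) shows that $\sfc$ remains most likely and that $y_\sa/y_\sfc,\ y_\sfb/y_\sfc\gtrsim1+t$. The product constraint gives $1/Z\le y_\sfc\lesssim(1+t)^{-2/m}$. Summing \eqref{eq:y} yields $y_\sa,y_\sfb\lesssim(1+t)^{\kappa/m}$. Hence $y_\sfc=(y_\sa y_\sfb)^{-1/\kappa}\gtrsim(1+t)^{-2/m}$, and therefore
\[
t_1^{\kappa/m}\lesssim y_\sa(t_1)\lesssim t_1^{\kappa/m}.
\]
Let $D:=t_1'-t_1$, and suppose $D>0$. The product constraint implies $Z\ge y_\sa^{1/(m-1)}$. So once $y_\sa\ge D^{(m-1)/m}$, each step adds at most $2D^{-1/m}\Delta t$ to it. A single step at most doubles $y_\sa$. Thus $y_\sa(t_1')\le y_\sa(t_1)+4D^{(m-1)/m}$, which is also true for $D=0$.

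\emph{Step 2: $\sfb$ overtakes $\sfc$.}
Let $t_\sfb$ be the first time $t\ge t_1'$ with $p_\sfb\ge p_\sfc$, and put $y^0:=y(t_1')$. On $[t_1',\min\{t_\sfb,t_2\})$ we have $A_\sfb\ge\delta(1-p_\sfb)\ge\delta/2$. Since $y_\sfb^0\le y_\sa^0$, Lemma~\ref{lem:elem}(b) gives
\[
\sum\beta/Z\lesssim y^0_\sfb,\qquad y_\sfb\le y_\sfb^0,\qquad y_\sa\lesssim y_\sa^0 .
\]
At these steps $Z\le m/y_\sfc=m(y_\sa y_\sfb)^{1/\kappa}\lesssim1/y_\sfc^0$. The interval therefore has length $\lesssim y_\sfb^0/y_\sfc^0$, and this ratio is at most $1+2mt_1'$ by Lemma~\ref{lem:elem}(c). As $t_2\ge P^Ct_1'$, a large $C$ forces $t_\sfb<t_2$. The number $Y:=y_\sa(t_\sfb)$ then satisfies
\begin{equation}\label{eq:Y}
t_1^{\kappa/m}\lesssim Y\lesssim t_1^{\kappa/m}+D^{(\kappa+1)/m}.
\end{equation}

\emph{Step 3: $\sa$ stays rare.}
Put $\varrho:=p_\sfb/p_\sfc$. We claim that at all times $t\in[t_\sfb,\underline t]$,
\begin{equation}\label{eq:buried}
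1+\frac{t-t_\sfb}{P^3}\le\varrho\le1+2mt,\qquad \frac Y2\le y_\sa\le2Y,\qquad p_\sa\le\delta p_\sfc .
\end{equation}
Assume this at all times in $[t_\sfb,t)$. At those times $\sfb$ is most likely, and $A_\sfb\ge\kappa\delta p_\sfc-p_\sa\ge0$. Parts (a) and (c) of Lemma~\ref{lem:elem}, the latter applied from time $0$, give the bounds on $\varrho$ at time $t$. The product constraint can be rewritten as
\[
y_\sfb=(y_\sa\varrho^\kappa)^{-1/(\kappa+1)},\qquad p_\sa/p_\sfc=(\varrho/y_\sa^m)^{1/(\kappa+1)} .
\]
Using $1/Z\le y_\sfb$ in \eqref{eq:y}, we find
\[
|y_\sa(t)-Y|\lesssim Y^{-1/(\kappa+1)}\sum_{t_\sfb\le t'<t}\frac{\Delta t'}{(1+t'-t_\sfb)^{\kappa/(\kappa+1)}}\lesssim Y\Big(\frac t{Y^m}\Big)^{1/(\kappa+1)} .
\]
By \eqref{eq:Y} and $t\le\underline t$, we have $(t/Y^m)^{1/(\kappa+1)}\lesssim P^{-C/2}$. For large $C$ this gives the bounds on $y_\sa$. It then gives $p_\sa/p_\sfc\lesssim P^{-C/2}$, so $p_\sa\le\delta p_\sfc$. This proves \eqref{eq:buried}, and with it (a).

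\emph{Step 4: $\sa$ recovers.}
Up to time $\underline t$, and in particular at $t_2'$, we have $\max_ly_l=y_\sa\le2Y$. On $[t_2',t^\dagger)$, Lemma~\ref{lem:elem}(b) gives $\sum\beta/Z\le4Y/\delta$, and $\max_ly_l\le10Y/\delta$ through time $t^\dagger$. By \eqref{eq:Z},
\[
t^\dagger\le t_2'+Pm(10Y/\delta)^m,\qquad mp_l\ge(10Y/\delta)^{-m}\quad\text{for }t\le\max\{\underline t,t^\dagger\}.
\]
Since $m\le2\kappa$, \eqref{eq:Y} now gives (b) for large $C$.

For (c), let $y^0,Z^0$ be the values at time $t$. Then $y_\sa^0\le y_l^0/\delta$ for all $l$, and $y_\sa^0Z^0\le1/\delta$. Until $t^\dagger$, Lemma~\ref{lem:elem}(b) gives $y_l\le5y_l^0/\delta^2$, so the product constraint gives $Z\le(5/\delta^2)^{m-1}Z^0$. Together with $\sum\beta/Z\le2y_\sa^0/\delta$, this yields $t^\dagger-t\le P(5/\delta^2)^m\le P^{C\kappa}$.
\end{proof}

We now connect such states in a chain. Each link spends part of the value range to overcome the slope of the penalty, and condition \eqref{eq:budget} says that the total fits within $h$.

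\begin{theorem}[Lower bound for every generator]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $m=\kappa+2\ge5$, $N\ge1$ and $M\ge(Nm)^{C_0}$ be integers, let $\bar S\ge1$, and suppose
\begin{equation}\label{eq:budget}
h\ge26(N+1),\qquad \lambda\sum_{j=0}^N\max\big\{|f'(M^{-3\kappa^j})|,\,f'(m)\big\}\le\frac h{5120}.
\end{equation}
Then there is an MDP with $m$ actions, at most $4M^2$ states, a uniform reference policy and $c_u\ge\varepsilon_0/(6B\bar SM^3)$, on which Algorithm~\ref{alg} satisfies
\[
E_n\ge h/10\qquad\text{for all }n\le M^{\kappa^N}.
\]
This holds for every $K$ and all stepsizes with $S_n\le\bar S$, which may be chosen adaptively.
\end{theorem}
\begin{proof}
\emph{The MDP.}
Let $I:=2N+2$. For $0\le j\le N$ and $i\in\{2j+1,2j+2\}$, set
\[
\underline x_i:=M^{-3\kappa^j},\qquad \delta_i:=\frac1{1280I}+\frac{2\lambda}h\max\{|f'(\underline x_i)|,f'(m)\},\qquad H_i:=\frac14-80\sum_{l\le i}\delta_l .
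\]
The $\delta_i$ are nondecreasing, and \eqref{eq:budget} gives $\sum_i\delta_i\le1/640$. So $H_i\ge1/8$.

There are two absorbing states, $\top$ with reward $1$ and $\bot$ with reward $0$. All other states have reward $0$ and are arranged in levels $1,\dots,I$. Level $1$ has $M$ identical states, level $2$ has $M^2$, and each later level has one. A transition to a level picks one of its states uniformly. Any probability not specified below goes to $\bot$.

On levels $1$ and $2$, action $\sa$ leads to $\top$ with probability $3/(4\gamma)$, and all other actions lead to $\bot$. On level $i\ge3$:
\begin{itemize}
\item $\sa$ leads to level $i-1$ with probability $(1-102\delta_i)/\gamma$;
\item $\sfb$ leads to level $i-2$ with probability $64\delta_i/\gamma$, and to $\top$ with probability $(1/2-36\delta_i)/\gamma$;
\item each copy of $\sfc$ leads to $\top$ with probability $1/(2\gamma)$.
\end{itemize}
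These are valid probabilities because $h\ge26(N+1)$. Put $\upsilon:=\varepsilon_0/(6B\bar S)$. The distribution $u$ spreads mass $\upsilon/I$ evenly over each level, and splits the rest equally between $\top$ and $\bot$.

\emph{Rescaling.}
By symmetry, states of the same level evolve identically. A trajectory visits each level at most once, so the sum of $w_n$ over a level lies in $[\upsilon/I,\upsilon]$. Lemma~\ref{lem:ascent} therefore applies. Give step $(n,k)$ the duration $\Delta t:=h\upsilon\eta_{n,k}$. Then an outer iteration lasts at most $1/6$. The claim concerns finitely many iterations, so we may change later stepsizes to make the total duration infinite.

Replace $\beta$ by $h\beta$ and $G$ by $G/h-1/2$, which leaves the update unchanged. With $P:=1280Im$, we now have $\beta\in[\Delta t/P,\Delta t]$ on levels $i\ge3$, and $M^i\beta\in[\Delta t/P,\Delta t]$ on levels $i=1,2$. Let $C$ be the constant of Lemma~\ref{lem:delay}, and define $\nu$ by $M^\nu=P^C$. Since $P\le(Nm)^7$, the choice $C_0:=700C$ gives $\nu\le1/100$.

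During outer iteration $n$, for a state $s$ of level $i$, put $U_i:=V_n(s)/h-1/2$ and $R_l:=Q_n(s,l)/h-1/2$. On levels $1$ and $2$, $R_\sa=1/4$ and the other $R_l$ equal $-1/2$. On level $i\ge3$,
\begin{equation}\label{eq:R}
R_\sa=(1-102\delta_i)U_{i-1}-51\delta_i,\qquad R_\sfb=64\delta_iU_{i-2}-4\delta_i,\qquad R_\sfc=0 .
\end{equation}
Each $U_i$ is nondecreasing in time, and $U_i\le\ip pR$ at the start of an outer iteration. By induction on $i$, all $U_i$ and $R_l$ lie in $[-1/2,1/4]$. Hence $-36\delta_i\le R_\sfb\le12\delta_i$ for $i\ge3$. Define
\[
T_i:=\text{first time with }U_i>13\delta_i,\qquad T_i':=\text{first time with }U_i\ge H_i .
\]
Both are starting times of outer iterations, and $T_i\le T_i'$.

Call an iterate on level $i$ \emph{regular} if $\min_lmp_l\ge\underline x_i$. For a regular iterate, the definition of $\delta_i$ and the bound $D_f(p,q)\le2\max_l|f'(mp_l)|$ give
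\[
\|G-R\|_\infty\le\delta_i/2,\qquad\|G\|_{\rm span}\le1,\qquad\lambda D_f(p,q)/h\le\delta_i .
\]
Consequently, by \eqref{eq:ascent},
\begin{equation}\label{eq:finish}
\begin{gathered}
\text{if a regular iterate has }A_\sa<\delta_i,\text{ then }U_i\ge R_\sa-3\delta_i\\
\text{from the next outer iteration on,}
\end{gathered}
\end{equation}
where $R_\sa$ is taken at that iterate.

\emph{Levels $1$ and $2$.}
Let $t^\dagger$ be the first time with $1-p_\sa<\delta_i$. One step at most halves a probability. By induction and Lemma~\ref{lem:elem}(a), through time $t^\dagger$ the action $\sa$ is most likely and $mp_l\ge\delta_i/2\ge\underline x_i$ for all $l$. For $t<t^\dagger$ and $l\ne\sa$, the same lemma gives $t/(P^3M^i)\le p_\sa/p_l\le P^2$. So $t^\dagger\le P^5M^i+1$. At that time $A_\sa\le1-p_\sa<\delta_i$, and \eqref{eq:finish} applies.

Conversely, $U_i>0$ requires $p_\sa>2/3$. Initially $p_\sa\le1/5$, and up to $t^\dagger$ each step raises $\log p_\sa$ by at most $\beta\|g\|_1\le\Delta t/M^i$. Writing $z_i:=\log_MT_i$ and $z_i':=\log_MT_i'$, we conclude that
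\begin{equation}\label{eq:seed}
i\le z_i\le z_i'\le i+\nu\qquad(i=1,2).
\end{equation}

\emph{One link.}
Let $i\ge3$. Take $(t_1,t_1',t_2,t_2')=(T_{i-2},T_{i-2}',T_{i-1},T_{i-1}')$ and $\delta=\delta_i$, and let $\underline t_i,\bar t_i$ be as in Lemma~\ref{lem:delay}. Assume for now that
\begin{equation}\label{eq:need}
z_{i-2}'+\nu\le z_{i-1},\qquad z_{i-1}'\le\kappa(z_{i-2}-\nu),\qquad \bar t_i\le1/\underline x_i .
\end{equation}
The first two inequalities are the timing hypotheses of that lemma. By \eqref{eq:R}, we have $R_\sa\le-38\delta$ before $t_2$, $R_\sfb\le-2\delta$ before $t_1$, and $R_\sfb\ge4\delta$ from $t_1'$ on.

Consider an auxiliary run at this state. It uses the same sequences $\beta$ and $R$ as the true run, but its penalty term $\lambda f'(mp_l)/h$ is truncated to $[-\delta/2,\delta/2]$. It satisfies \eqref{eq:signals}, so Lemma~\ref{lem:delay} applies to it. By part (b) and \eqref{eq:need}, it is regular through time $\max\{\underline t_i,t^\dagger\}$. The truncation has no effect until then, so the two runs coincide on that interval.

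At the start of an outer iteration, $U_i\le p_\sa R_\sa+12\delta$. Part (a) therefore gives $T_i>\underline t_i$. The same inequality shows that $p_\sa\ge\delta$ at time $T_i$. From $t_2'$ on we have $R_\sa\ge H_{i-1}-77\delta$, so \eqref{eq:finish} gives $T_i'\le t^\dagger+1$. Using part (b), and part (c) when $T_i\le t^\dagger$, we obtain
\begin{equation}\label{eq:link}
\underline t_i<T_i\le T_i'\le\bar t_i+1,\qquad T_i'-T_i\le M^{\nu\kappa}+1 .
\end{equation}

\emph{Induction over the levels.}
It remains to verify \eqref{eq:need}. We always have $\log_M\underline t_i=\kappa(z_{i-2}-\nu)$ and $\log_M(\bar t_i+1)\le(\kappa+1)(z_{i-2}'+\nu)$. Recall that $\kappa\ge3$ and $\nu\le1/100$. Starting from \eqref{eq:seed}, these bounds give \eqref{eq:need} and \eqref{eq:link} first for $i=3$ and then for $i=4$, with
\[
z_3,z_3'\in[0.99\kappa,\,1.36\kappa],\qquad z_4,z_4'\in[1.99\kappa,\,2.7\kappa].
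\]
In particular,
\begin{equation}\label{eq:margin}
z_4-z_3\ge7\nu,\qquad \kappa z_3-z_4\ge7\kappa\nu .
\end{equation}
We claim that every level $l+2j\le I$, with $l\in\{3,4\}$ and $j\ge0$, satisfies \eqref{eq:link} and
\begin{equation}\label{eq:growth}
z_{l+2j},\ z_{l+2j}'\in\big[\kappa^j(z_l-3\nu),\ \kappa^j(z_l+3\nu)\big].
\end{equation}
For $j=0$, this follows from the second part of \eqref{eq:link}. Let $i=l+2j\ge5$, and assume the claim below level $i$. Then \eqref{eq:margin} and \eqref{eq:growth} give the first two inequalities of \eqref{eq:need}. Also $T_{i-2}\ge M^{0.9\kappa}$, so \eqref{eq:link} gives $T_{i-2}'-T_{i-2}\le T_{i-2}^{1/2}$. Hence
\[
\kappa(z_{i-2}-\nu)=\log_M\underline t_i\le\log_M(\bar t_i+1)\le\kappa(z_{i-2}+2\nu).
\]
The same inequalities hold at all earlier levels from $5$ on. Since $\sum_{j'\ge1}2\nu\kappa^{1-j'}\le3\nu$, both logarithms lie in the interval in \eqref{eq:growth}. Its upper end is at most $3\kappa^{j+1}=\log_M(1/\underline x_i)$, which gives the third inequality of \eqref{eq:need}. So \eqref{eq:link} holds at level $i$, and the claim follows.

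Taking $l=4$ and $j=N-1$ gives $T_I\ge M^{\kappa^N}$. Outer iteration $n$ starts before time $n$. For $n\le M^{\kappa^N}$, the last level therefore has $U_I\le13\delta_I\le13/640$. At the finite time $T_I'$ it has $U_I\ge1/8$, so its optimal value is at least $(1/2+1/8)h$. Thus $E_n\ge(1/8-13/640)h\ge h/10$.
\end{proof}

The choice $\bar S=1$ covers all stepsizes allowed in the convergence theorems of \cite{dai}.

\subsection{Classification of the regularizers}
Fix $f$ and the clipping thresholds. An instance with target accuracy $\epsilon$ has \emph{size at most $L$} if each of
\[
|\cS|,\quad|\cA|,\quad h,\quad1/\lambda,\quad1/c_u,\quad1/\cref,\quad1/\epsilon
\]
is at most $L$. Let $\mathcal N_f(L)$ be the least $n$ that guarantees $E_n\le\epsilon$ on all such instances when $S_n\equiv S_\star$. With the convention $1/0=\infty$, define
\[
\Phi_f(L):=\min\big\{1/\tau_f(L),\ e^{e^L}\big\}.
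\]

\begin{theorem}[Worst-case complexity]\label{thm:main}
For every admissible $f$ there is a constant $C_1$, depending only on $f$ and $\varepsilon_0$, such that for all sufficiently large $L$,
\[
\Phi_f\big(L^{1/C_1}\big)^{1/9}\ \le\ \mathcal N_f(L)\ \le\ L^{C_1}\,\Phi_f\big(L^3\big)^4 .
\]
Both bounds hold for every $K$ and every division of $S_\star$ among the inner steps. In particular, $\mathcal N_f$ is polynomially bounded if and only if there is $\alpha>0$ with $|f'(x)|\ge x^{-\alpha}$ for all sufficiently small $x$.
\end{theorem}
\begin{proof}
By Assumption~\ref{as:f}, the quantities $B$, $1/c_m$ and $1/S_\star$ are polynomial in $L$. For large $L$ we have $h/\lambda+c_0+1\le L^3$, and the bound of Theorem~\ref{thm:universal} is at most $\exp(\exp(L^3))$. Theorems~\ref{thm:linear} and~\ref{thm:universal} then give the upper bound.

For the lower bound, let $\omega$ be large. Take $m=5$, $\lambda=\epsilon=\bar S=1$, $M=\lceil(5\omega)^{C_0}\rceil$ and $h=M^{10}$. Let $N$ be the largest integer in $[1,\omega]$ with $M^{-3^{N+1}}\ge\tau_f(\omega)$, or $N=1$ if there is none. In the first case, each term of the sum in \eqref{eq:budget} is at most $\omega$. In the second, each of the two terms is at most $\max\{c_0M^9,f'(5)\}$. So \eqref{eq:budget} holds. Theorem~\ref{thm:lower} gives an instance of size at most $\omega^{C_1}$ that needs more than $M^{3^N}$ iterations. If $N=\lfloor\omega\rfloor$, this is at least $e^{e^\omega}$. Otherwise $M^{-9\cdot3^N}<\tau_f(\omega)$. In both cases $M^{3^N}\ge\Phi_f(\omega)^{1/9}$.

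Hence $\mathcal N_f$ is polynomially bounded exactly when $1/\tau_f$ is. By monotonicity of $f'$, this is equivalent to the stated power bound.
\end{proof}

For the standard divergences, the three preceding theorems give finer information.

\begin{corollary}[The five standard divergences]\label{cor:table}
Let $S_n\equiv S_\star$ and $\omega:=h/\lambda$, and consider the number of iterations needed to reach $E_n<h/10$.
\begin{enumerate}
\item[(a)] For the $\alpha$-divergence, including forward KL as $\alpha=1$, it is at most $(\omega+3)^{4/\alpha}$ times a polynomial in the size. For reverse KL and JS, it is at most $e^{4\omega}$ times a polynomial in the size. The degrees of these polynomials are absolute.
\item[(b)] If $\omega$ is large enough, depending on $f$, and $h\ge52\log\omega$, it can exceed $\omega^{1/(18\alpha)}$ and $e^{\Omega(\omega)}$, respectively. The instances have five actions and $(\log\omega)^{O(1)}$ states.
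\item[(c)] For $\chi^2$, and for $\lambda=0$, it is at most $\exp(m^{O(h)})$ whenever $1/c_u$ and $1/\cref$ are polynomial in $hm$. For large $h$, $m\ge5$ and $0\le\lambda\le5/m$, it is at least $\exp(m^{\Omega(h)})$ on such an instance with $(hm)^{O(1)}$ states.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:linear} with the floors of Table~\ref{tab:f} and $c_0\le1$.

For (b), take $m=5$ and $M=\lceil(5\log\omega)^{C_0}\rceil$. For the $\alpha$-divergence, let $N$ be the largest integer with $M^{3\alpha3^N}\le\sqrt\omega$. The sum in \eqref{eq:budget} is then at most $(N+1)\sqrt\omega/\alpha$, and $M^{3^N}>\omega^{1/(18\alpha)}$. For reverse KL and JS, the sum is at most $5\cdot3^N\log M$. Let $N$ be the largest integer for which this is at most $\omega/5120$, so that $3^N\log M=\Omega(\omega)$. In both cases $1\le N\le\log\omega$ for large $\omega$, and Theorem~\ref{thm:lower} applies.

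The upper bound in (c) is Theorem~\ref{thm:universal} with $\epsilon=h/11$. For the lower bound, each term of the sum in \eqref{eq:budget} is at most $2m$. So we may take $N+1=\lfloor h/51200\rfloor$ and $M=\lceil(Nm)^{C_0}\rceil$.
\end{proof}

\begin{remark}[Linear convergence is a weaker property]
Theorem~\ref{thm:linear} gives linear convergence on every instance with $\lambda>0$ when $f'(0+)=-\infty$. This condition is also necessary. If it fails, take one state, $\gamma=0$, two actions with rewards $1$ and $0$, a uniform reference, and $\lambda(f'(2)-f'(0+))\le1/2$. Then $E_n$ is at least half the probability of the second action, so Lemma~\ref{lem:y} gives $E_n\ge(n+2)^{-2}/4$. Reverse KL and JS lie between the two thresholds. They always converge linearly, but the worst-case rate is exponentially small.
\end{remark}

\section{Conclusion}
We determined, up to polynomial equivalence, the worst-case complexity of deterministic tabular PPO-Clip for every admissible $f$-divergence. Linear convergence on all instances is equivalent to an infinite slope of $f$ at zero, and polynomial running time is equivalent to a power singularity of that slope. Of the exponential factors in \cite{dai}, the dependence on $1/\lambda$ for reverse KL is unavoidable. The exponential dependence on the number of actions for reverse KL, and all exponential factors for forward KL, can be removed. A small $\chi^2$ penalty leaves the doubly exponential worst case of unregularized softmax PG in place.

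The results concern exact gradients and stepsizes that keep the ratios inside the clipping window. We have not optimized the powers $1/9$ and $4$. Finding the exact power, and extending the classification to sampled gradients and active clipping, are left for future work.

\end{document}
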